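\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\JJ}{\boldsymbol{J}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Distance of the Conway--Maxwell multivariate Bernoulli distribution from the strongly Rayleigh class for $1<\nu<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
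\maketitle

\begin{abstract}
For a fixed dependence parameter $\nu\in(1,2)$, the Conway--Maxwell multivariate Bernoulli distribution is known not to be strongly Rayleigh in high dimension. We determine the size of this failure. Suppose that the standard deviation $\sigma$ of the sum of the components is large enough. Then the margins can be reproduced exactly by a strongly Rayleigh vector of the same dimension up to order $\Theta(\sigma^{\nu})$, and no further. Moreover, the total variation distance to the strongly Rayleigh class is $\exp(-\Theta(\sigma^{\nu}\log\sigma))$. All constants depend only on $\nu$. The construction rests on equal-weight quadrature, and the lower bound on a rigidity property of the Le Roy function.
\end{abstract}

\section{Introduction}

In this paper, we determine how closely the Conway--Maxwell multivariate Bernoulli distribution $\text{CMMB}_d(r,\nu)$ can be approximated by strongly Rayleigh (SR) distributions when $1<\nu<2$. In \cite{cmms}, the authors prove that $\text{CMMB}_d(r,\nu)$ is SR for every positive integer $\nu$, and they give a counterexample with $d=4$ and $\nu$ slightly above $1$. The question is whether $\sum_k\binom dk^{\nu}z^k$ has only real zeros. Theorem~1.1 of \cite{km} has since shown that this is so for all real $\nu\ge2$, while for fixed $\nu\in(1,2)$ the number of non-real zeros tends to infinity with $d$. This settles for which $\nu\ge1$ the SR property holds in every dimension. It does not say how much of the property survives for $1<\nu<2$, and we know of no earlier estimate of that kind.

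Fix $\nu\in(1,2)$, and suppose that the standard deviation $\sigma$ of the sum of the components is large enough. We first construct an exchangeable SR vector of dimension $d$ whose margins of order up to $c\sigma^\nu$ are exactly those of $\text{CMMB}_d(r,\nu)$. Its total variation distance from $\text{CMMB}_d(r,\nu)$ is at most $\sigma^{-c\sigma^\nu}$. We then prove that no SR vector of dimension $d$, exchangeable or not, reproduces the margins of order $C\sigma^\nu$ or comes closer than $\sigma^{-C\sigma^\nu}$. The constants $c$ and $C$ depend only on $\nu$ (Theorem~\ref{thm:main}). When the marginal mean is fixed and $d\to\infty$, the optimal order and the optimal distance are therefore
\[
\Theta(d^{\nu/2})\qquad\text{and}\qquad\exp\big(-\Theta(d^{\nu/2}\log d)\big).
\]
The exponent $\nu/2$ reaches $1$ at $\nu=2$, where the whole vector becomes SR.

Section~\ref{sec:prelim} defines the two measures of approximation and relates them to equal-weight quadrature. Section~\ref{sec:main} contains the construction, the lower bound and the main theorem. Section~\ref{sec:ext} treats the Conway--Maxwell--Poisson distribution and lists open questions.

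\section{Definitions and preliminaries}\label{sec:prelim}

\subsection{The Conway--Maxwell families and the SR property}

Let $\BBB_d$ be the class of $d$-dimensional Bernoulli vectors, and $\BBB_d(p)$ the Fr\'echet class of those whose components all have mean $p$. For $r\in(0,1)$, put
\[
\lambda=\frac r{1-r},\qquad \GGG(z)=\sum_{k=0}^d\binom dk^{\nu}z^k,\qquad m(z)=\frac{z\GGG'(z)}{\GGG(z)}.
\]
A random variable $W$ has the Conway--Maxwell-binomial distribution $\text{CMB}_d(r,\nu)$ if its probability generating function (pgf) is $\PPP_W(z)=\GGG(\lambda z)/\GGG(\lambda)$; see \cite{kadane}. Thus $\E[W]=m(\lambda)$ and $\sigma^2:=\Var(W)=\lambda m'(\lambda)$. We write $\II\sim\text{CMMB}_d(r,\nu)$ for the exchangeable vector in $\BBB_d$ whose sum is distributed as $W$.

\begin{definition}
A vector $\JJ\in\BBB_d$ is SR if $\E[z_1^{J_1}\cdots z_d^{J_d}]\ne0$ whenever all the $z_j$ have positive imaginary part.
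\end{definition}

A Poisson binomial variable is a finite sum of independent Bernoulli variables, with means $p_j\in[0,1]$. We use the following facts from \cite{bbl}. The sum of an SR vector is Poisson binomial. Conversely, by their Theorem~3.8, an exchangeable vector in $\BBB_d$ whose sum is Poisson binomial is SR. The SR property passes to subvectors and is preserved by $\JJ\mapsto\boldsymbol 1-\JJ$.

\subsection{Two measures of approximation}\label{sec:measures}

We denote by $\TV$ the total variation distance between the distributions of two random elements.

\begin{definition}
Let $\II\sim\text{CMMB}_d(r,\nu)$. Its SR distance $\Delta_d(r,\nu)$ is the infimum of $\TV(\II,\JJ)$ over all SR vectors $\JJ\in\BBB_d$. Its SR order $n_d(r,\nu)$ is the largest $n\le d$ such that some SR vector $\JJ\in\BBB_d$ has the same $n$-dimensional margins as $\II$.
\end{definition}

For $\nu\in\{1\}\cup[2,\infty)$, we have $\Delta_d=0$ and $n_d=d$ by \cite{km}. In general, both quantities can be studied through sums. Passing to sums does not increase $\TV$, and it preserves $\TV$ when both vectors are exchangeable. The $n$-dimensional margins of a vector determine the first $n$ moments of its sum $Y$. The converse holds for exchangeable vectors, since $\E[J_1\cdots J_k]=\E\big[\binom Yk\big]/\binom dk$.

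Let $\zeta_1,\dots,\zeta_d$ be the zeros of $\GGG$. For a real polynomial $f$, put
\[
x(z)=\frac{\lambda}{\lambda-z},\qquad L(f)=\sum_{j=1}^df(x(\zeta_j))\in\mathbb R,\qquad s_k=\sum_{j=1}^dx(\zeta_j)^k.
\]
Then $\PPP_W(1+h)=\prod_j(1+x(\zeta_j)h)$. If $Y$ is Poisson binomial with parameters $p_j$, it follows that, for small $h$,
\begin{equation}\label{eq:logs}
\log\PPP_W(1+h)-\log\PPP_Y(1+h)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\Big(s_k-\sum_jp_j^k\Big)h^k.
\end{equation}
Hence $W$ and $Y$ share their first $n$ moments if and only if $\sum_jp_j^k=s_k$ for $1\le k\le n$. In other words, the $p_j$ must be the nodes of an equal-weight quadrature formula for $L$.

The study of the size of such formulas goes back to \cite{bernstein}. For the weight $(x(1-x))^{a}$, degree $n$ requires on the order of $n^{2+2a}$ nodes. This is proved in \cite{kuijlaars} for $a\ge0$ and in \cite{kane} for $a\ge-1/2$, and it is extended to doubling weights in \cite{gp}. We shall see that the main part of $L$ behaves like this weight with $a=1/\nu-1$, which explains the exponent $\nu/2$. However, $L$ also has a complex part, which cannot be neglected once the degree is large. Our lower bound therefore uses a different argument from those papers.

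\section{The Conway--Maxwell families for $1<\nu<2$}\label{sec:main}

From now on, $\nu\in(1,2)$ is fixed and $\alpha=1/\nu\in(1/2,1)$. The positive constants $c$ and $C$ may change from line to line. They, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on $\nu$. We write $\|f\|=\max_{[0,1]}|f|$ and
\[
w=z^{\alpha},\qquad t=\frac w{1+w},\qquad\mu=d\cdot t,\qquad\Lambda=\mu(1-t),\qquad N(z)=d\min\{|z|,|z|^{-1}\}^{\alpha}.
\]

\subsection{A representation of the functional $L$}

The first step is a saddle point estimate, uniform in $d$; see \cite{gerhold} for related asymptotics of the Le Roy function. It provides a function $M$ that is exponentially close to $\GGG$ near the positive axis and remains free of zeros as far as the negative axis.

\begin{lemma}\label{lem:saddle}
There are constants $\delta\in(0,1)$ and $R\ge1$ with the following properties, where $N=N(z)$.
\begin{enumerate}
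\item[(i)] If $z=ye^{i\varphi}$ with $y>0$, $|\varphi|\le\pi$ and $N>R$, then $|\GGG(z)|\le C\,\GGG(y)e^{-cN\varphi^2}$.
\item[(ii)] On $\{N>R,\ -2\delta<\arg z<\pi+2\delta\}$ there is a zero-free holomorphic function $M$ with
\begin{equation}\label{eq:M}
M(z)=\nu^{-1/2}(2\pi\Lambda)^{(1-\nu)/2}(1+w)^{\nu d}\big(1+O(N^{-1/2})\big).
\end{equation}
If moreover $|\arg z|<2\delta$, then $\GGG(z)=M(z)(1+O(e^{-cN}))\ne0$.
\item[(iii)] Let $u=zM'/M$ and $N\ge2R$. Then $u=\mu+O(1)$ for $-\delta\le\arg z\le\pi$, and $m=u+O(e^{-cN})$ for $|\arg z|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\alpha\pi/2$, and fix $\gamma'\in(\gamma,\pi/2)$. We choose the constants $v_0,\varepsilon,\delta,R$ in this order.

\emph{Local expansion.} Suppose that $|\arg w-\gamma|\le\gamma'$. As $\gamma+\gamma'<\pi$, we have $|1+w|\asymp1+|w|$. Hence $t=O(1)$, $|\Lambda|\asymp N$, and $|\mu|,|d-\mu|\ge cN$. The arguments of $\mu$, $d-\mu$ and $\Lambda$ are at most $|\arg w|$ in absolute value. Let
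\[
B(s)=\exp\big(\nu[\log\Gamma(d+1)-\log\Gamma(s+1)-\log\Gamma(d-s+1)]\big),
\]
which is holomorphic off $(-\infty,-1]\cup[d+1,\infty)$. Put $s=\mu+\Lambda v$ with $|v|\le v_0$, where $v_0\le1$ is small. Then $s=\mu(1+(1-t)v)$ and $d-s=(d-\mu)(1-tv)$, and Taylor's formula gives
\[
s\log(1+(1-t)v)+(d-s)\log(1-tv)=\tfrac12\Lambda v^2+O(N|v|^3).
\]
By Stirling's formula, with $A(z)=(1+w)^{\nu d}(2\pi\Lambda)^{-\nu/2}$,
\begin{equation}\label{eq:local}
B(s)z^s=A(z)\exp\big(-\tfrac\nu2\Lambda v^2+O(N|v|^3)+O(|v|+N^{-1})\big).
\end{equation}
We take $v_0$ so small that the cubic error is at most $\frac14\cos(\gamma')|\Lambda v^2|$.

\emph{Definition of $M$.} Let $\tilde w=we^{-i\gamma}$ and $v_1(z)=\varepsilon e^{-i\gamma/2}(1+w)/(1+\tilde w)$. Then $|v_1|\asymp\varepsilon$, and we choose $\varepsilon$ so that $|v_1|\le v_0/2$. Define the holomorphic function
\[
M(z)=\int_{\mu-\Lambda v_1}^{\mu+\Lambda v_1}B(s)z^s\,\dd s,
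\]
where the path is a segment. Since $|\arg\tilde w|\le\gamma'$, the number $\Lambda v_1^2=\varepsilon^2d\,\tilde w/(1+\tilde w)^2$ has argument at most $\gamma'$ in absolute value, and its modulus is $\asymp N$. Substituting $v=v_1\xi$ in \eqref{eq:local}, we get
\[
\frac{M(z)}{A(z)\Lambda v_1}=\int_{-1}^1e^{-\nu\Lambda v_1^2\xi^2/2}\,\dd\xi+O\Big(\int_{-1}^1(N|\xi|^3+|\xi|+N^{-1})e^{-cN\xi^2}\dd\xi\Big).
\]
The right-hand side equals $(2\pi/(\nu\Lambda v_1^2))^{1/2}+O(N^{-1})$. This proves \eqref{eq:M} on the stated domain, provided that $2\alpha\delta\le\gamma'-\gamma$.

\emph{From the sum to an integral.} Let $z=ye^{i\varphi}$ with $|\varphi|\le\pi$. In this step and the next two, $\mu$, $\Lambda$ and the coordinate $v=\xi+i\eta$ refer to the point $y>0$. By \eqref{eq:local}, for $|v|\le v_0$,
\begin{equation}\label{eq:bound}
|B(s)z^s|\le CA(y)\exp\big(\Lambda(-\xi^2/4+2\eta^2-\varphi\eta)\big).
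\end{equation}
Choose $a,b\in\mathbb Z+\frac12$ within distance $1$ of $\mu-\Lambda v_0/2$ and $\mu+\Lambda v_0/2$, respectively. The sequence $B(k)y^k$, $0\le k\le d$, is log-concave. It is $\asymp A(y)$ next to $\mu$, and $O(A(y)e^{-cN})$ next to $a$ and $b$. As $b-a=O(N)$, it decreases by a factor at most $e^{-c}$ at each step away from $[a,b]$. The terms with $k\notin[a,b]$ thus contribute $O(A(y)e^{-cN})$ to $\GGG(z)$.

For the other terms, the residue theorem gives
\[
\sum_{a<k<b}B(k)z^k=\int_a^bB(s)z^s\,\dd s+\sum_\pm\int_{\Pi_\pm}\frac{B(s)z^s}{e^{\mp2\pi is}-1}\,\dd s,
\]
where $\Pi_\pm$ is the polygonal path through $a$, $a\pm i\Lambda v_0/2$, $b\pm i\Lambda v_0/2$ and $b$. On $\Pi_\pm$ the denominator has modulus at least $ce^{2\pi\Lambda|\eta|}$. By \eqref{eq:bound}, the integrand there is at most $CA(y)e^{-\Lambda(\xi^2/4+|\eta|)}$. Therefore
\begin{equation}\label{eq:int}
\GGG(z)=\int_a^bB(s)z^s\,\dd s+O(A(y)e^{-cN}).
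\end{equation}

\emph{Proof of (i).} Move the path in \eqref{eq:int} to the level $\eta=v_0\varphi/(2\pi)$. By \eqref{eq:bound}, the two vertical sides contribute $O(A(y)e^{-cN})$, and the horizontal side contributes $O(A(y)\sqrt Ne^{-cN\varphi^2})$. Since $\GGG(y)\ge cA(y)\sqrt N$ by \eqref{eq:local}, (i) follows.

\emph{Proof of (ii).} The endpoints of the segment defining $M(z)$ have coordinates $v=\pm v_1(y)+O(|\varphi|)$, and $|\arg v_1(y)|\le\gamma/2$. For small $|\varphi|$, the right endpoint and $b$ therefore both lie in the convex set $\{|\arg v|\le\gamma'/2,\ \Re v\ge c,\ |v|\le v_0\}$. The left endpoint and $a$ lie in the opposite set. On these sets, \eqref{eq:local} gives $|B(s)z^s|\le CA(y)e^{-cN+C|\varphi|N}$. By Cauchy's theorem and \eqref{eq:int},
\[
|\GGG(z)-M(z)|\le CA(y)e^{-cN+C|\varphi|N}.
\]
On the other hand, \eqref{eq:M} gives $|M(z)|\ge cA(y)e^{-C|\varphi|N}$. Taking $\delta$ small and then $R$ large completes (ii).

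\emph{Proof of (iii).} Apply Cauchy's estimate to the logarithms of the two error factors in (ii), on discs of radius $\delta/2$ in the variable $\log z$.
\end{proof}

Put $V=N(\lambda)$. For large $V$, Lemma~\ref{lem:saddle}(iii) and one more application of Cauchy's estimate give
\begin{equation}\label{eq:var}
\E[W]=\mu(\lambda)+O(1),\qquad\sigma^2=\alpha\Lambda(\lambda)+O(1)\asymp V.
\end{equation}
Until Section~\ref{sec:thm}, we assume that \emph{$\lambda\le1$ and that $V=d\lambda^\alpha$ exceeds a sufficiently large constant}. Then
\begin{equation}\label{eq:NV}
N(z)\ge V\min\{|z|/\lambda,\lambda/|z|\}^{\alpha}.
\end{equation}
Moreover, $m(z)=O(V)$ for $|z/\lambda-1|\le c$. Integration and Cauchy's estimate yield
\begin{equation}\label{eq:sk}
|\log\PPP_W(1+h)|\le CV|h|\quad(|h|\le c),\qquad|s_k|\le C^kV\quad(k\ge1).
\end{equation}

Fix a large constant $R_1\ge2R$ and let $\rho=(R_1/d)^\nu$. Since $V$ is large, $2\rho\le\lambda$. Let
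\[
\Omega=\{\rho<|z|<1/\rho,\ |\arg z|<\delta\}.
\]
We denote by $\CCC$ the union of the circles $|z|=\rho^{\pm1}$ and of the two segments $\arg z=\pm\delta$ that join them.

\begin{lemma}\label{lem:rep}
There are a function $\kappa(y)\asymp N(y)$ on $[\rho,1/\rho]$ and a complex measure $\omega$ on $\CCC$ such that
\begin{equation}\label{eq:rep}
\sum_{j=1}^dq(\zeta_j)=\int_\rho^{1/\rho}q(-y)\kappa(y)\frac{\dd y}y+\int_\CCC q\,\dd\omega
\end{equation}
for every rational function $q$ that is finite at $\infty$ and has all its poles in $\Omega$. Moreover, if $\tau>0$ and $f$ is a polynomial of degree at most $\tau V^{\nu/2}$, then
\begin{equation}\label{eq:err}
\int_\CCC|f(x(z))|\,|\dd\omega(z)|\le C\|f\|\exp\big(C\tau^{2/(2-\nu)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega_\pm=\{\rho<|z|<1/\rho,\ \delta<\pm\arg z<\pi\}$. Define $\tilde u$ to be $m(z)$ on $\Omega$, $u(z)$ on $\Omega_+$, and $\overline{u(\bar z)}$ on $\Omega_-$. As $\GGG$ has no zeros in $\overline\Omega$, the residue theorem gives
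\[
\sum_jq(\zeta_j)=\frac d{2\pi i}\oint_{|z|=1/\rho}q\,\frac{\dd z}z-\frac1{2\pi i}\Big(\oint_{\partial\Omega}+\oint_{\partial\Omega_+}+\oint_{\partial\Omega_-}\Big)q\,\tilde u\,\frac{\dd z}z.
\]
Here the first term equals $d\,q(\infty)$, and the integrals over $\partial\Omega_\pm$ are zero.

The two sides of the negative axis give the first integral in \eqref{eq:rep}, with
\[
\pi\kappa(y)=\Im u(ye^{i\pi})=\frac{d\,y^\alpha\sin(\alpha\pi)}{|1+y^\alpha e^{i\alpha\pi}|^2}+O(1).
\]
This is $\asymp N(y)$ if $R_1$ is large. The remaining terms define $\omega$. On the inner circle $\tilde u=O(1)$, on the outer circle $d-\tilde u=O(1)$, and on both $N=R_1$. Across the two segments, $\tilde u$ jumps by $O(e^{-cN})$. Hence
\[
|\dd\omega(z)|\le Ce^{-cN(z)}|\dd z|/|z|.
\]

The Bernstein--Walsh inequality for $[0,1]$ reads
\begin{equation}\label{eq:BW}
|f(x(z))|\le\|f\|e^{g(z)\deg f},\qquad g(z)=\log\bigg|\frac{\sqrt\lambda+\sqrt z}{\sqrt\lambda-\sqrt z}\bigg|.
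\end{equation}
On $\CCC$ we have $|\sqrt\lambda-\sqrt z|\ge c(\sqrt\lambda+|z|^{1/2})$. Together with \eqref{eq:NV}, this gives
\[
g(z)\le C\min\{|z|/\lambda,\lambda/|z|\}^{1/2}\le C(N(z)/V)^{\nu/2}.
\]
Since $\nu<2$, we have $\sup_{N>0}(C\tau N^{\nu/2}-cN/2)=O(\tau^{2/(2-\nu)})$. Finally, $\int_\CCC e^{-cN/2}|\dd z|/|z|=O(1)$, and \eqref{eq:err} follows.
\end{proof}

\subsection{Construction of the approximation}

The next lemma is a version, for linear functionals, of the criterion in Proposition~20 of \cite{kane}. We include a short proof, which uses Brouwer's theorem as in \cite{brv}.

\begin{lemma}\label{lem:quad}
Let $n\ge1$. Suppose that $L(f)\ge\int_0^1|f'|$ for every polynomial $f$ of degree at most $n$ that is non-negative on $[0,1]$. Then there are $p_1,\dots,p_d\in[0,1]$ with $\sum_jp_j^k=s_k$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
Let $E$ be the space of real polynomials of degree at most $n$ with $f(0)=0$, normed by $\|f\|_*=\int_0^1|f'|$. Given $H>0$, let $Q_f$ be the quantile function of the density on $[0,1]$ proportional to $e^{Hf}$. The points $p_j(f)=Q_f((j-\frac12)/d)$ depend continuously on $f$. As $Q_f$ is increasing,
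\[
\Big|\sum_{j=1}^df(p_j(f))-d\int_0^1f\circ Q_f\Big|\le\tfrac12\|f\|_*.
\]
The unit sphere of $E$ is compact, hence equicontinuous. We can thus fix $H$ so large that $d\int_0^1f\circ Q_f\ge d\max_{[0,1]}f-\frac14$ on this sphere. Since $L(1)=d$, every $f$ on the sphere satisfies
\[
\sum_jf(p_j(f))-L(f)\ge L\Big(\max_{[0,1]}f-f\Big)-\tfrac34\ge\tfrac14.
\]
The continuous map $\Psi\colon E\to E^*$ given by $\Psi(f)(g)=\sum_jg(p_j(f))-L(g)$ therefore satisfies $\Psi(f)(f)>0$ on the unit sphere. By Brouwer's theorem, $\Psi$ has a zero.
\end{proof}

That matching moments makes two Poisson binomial distributions close is well known; see \cite{dp}, and \cite{dks} for a Fourier approach. We use the same idea in the second half of the next proof.

\begin{proposition}\label{prop:upper}
There is a Poisson binomial variable $Y$ with $d$ summands that has the same first $\lfloor cV^{\nu/2}\rfloor$ moments as $W$ and satisfies $\TV(W,Y)\le\exp(-cV^{\nu/2}\log V)$.
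\end{proposition}

\begin{proof}
Let $1\le n\le V^{\nu/2}$, and let $f$ have degree at most $n$ and be non-negative on $[0,1]$. We apply Lemma~\ref{lem:rep} to $q=f\circ x$ with $\tau=1$. The integral of $N(y)\,\dd y/y$ outside $[\rho,1/\rho]$ is $O(1)$. With $x=\lambda/(\lambda+y)$, we have $|\dd y/y|=\dd x/(x(1-x))$, and $N(y)\ge V(x(1-x))^\alpha$ by \eqref{eq:NV}. Hence
\[
L(f)\ge cV\int_0^1f(x)(x(1-x))^{\alpha-1}\dd x-C\|f\|.
\]
Put $\tilde f(\theta)=f((1-\cos\theta)/2)$ and $S=\int_0^\pi\tilde f$. The last integral is a constant multiple of $\int_0^\pi\tilde f(\theta)(\sin\theta)^{2\alpha-1}\dd\theta$. Bounding the Fourier coefficients of $\tilde f\ge0$ gives $\|f\|\le(2n+1)S/\pi\le nS$. So the two end intervals of $[0,\pi]$ of length $1/(4n)$ carry at most half of $S$, and
\[
L(f)\ge(cVn^{1-2\alpha}-Cn)S.
\]
By Bernstein's $L^1$ inequality, $\int_0^1|f'|=\int_0^\pi|\tilde f'|\le nS$. Thus Lemma~\ref{lem:quad} applies with $n=\lfloor cV^{\nu/2}\rfloor$ if $c$ is small. Let $Y$ have the resulting parameters $p_1,\dots,p_d$.

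To bound the distance, let $\varphi_0=V^{-(2-\nu)/8}$. We have $\sum_jp_j^k\le s_1\le CV$. For $|\varphi|\le\varphi_0$, it follows from \eqref{eq:logs} and \eqref{eq:sk} that
\[
|\PPP_W(e^{i\varphi})-\PPP_Y(e^{i\varphi})|\le CV(C\varphi_0)^n.
\]
As $n\ge2$, we also have $\Var(Y)=\sigma^2$, and so $|\PPP_Y(e^{i\varphi})|\le e^{-\sigma^2(1-\cos\varphi)}$. By \eqref{eq:var} and Lemma~\ref{lem:saddle}(i), both pgfs are $O(\exp(-cV^{(2+\nu)/4}))$ for $\varphi_0\le|\varphi|\le\pi$. Since $(2+\nu)/4>\nu/2$, Fourier inversion gives
\[
\max_k|\PP(W=k)-\PP(Y=k)|\le\epsilon:=\exp(-cV^{\nu/2}\log V).
\]
Summing over $k\le\epsilon^{-1/2}$ and using Markov's inequality for the other $k$, we get $\TV(W,Y)\le CV\sqrt\epsilon$. This is the claim, with a smaller $c$.
\end{proof}

\subsection{The lower bound}

The obstruction appears at the scale $|z|\asymp d^{-\nu}$. By dominated convergence, $\GGG(zd^{-\nu})$ tends locally uniformly, as $d\to\infty$, to the Le Roy function
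\[
F(z)=\sum_{k\ge0}\frac{z^k}{(k!)^\nu}.
\]
Passing to the limit in Lemma~\ref{lem:saddle}, we obtain for large $y$ and $|\varphi|\le\pi$
\begin{equation}\label{eq:F}
F(y)\asymp y^{(\alpha-1)/2}e^{\nu y^\alpha},\qquad\frac{yF'(y)}{F(y)}=O(y^\alpha),\qquad|F(ye^{i\varphi})|\le CF(y)e^{-cy^\alpha\varphi^2}.
\end{equation}
Theorem~1.2 of \cite{km} shows that $F$ has non-real zeros. We need the stronger fact that they cannot be removed by a perturbation of exponentially small relative size. The proof uses Cartwright's theorem \citep[Section~10.2]{boas}: if a function is holomorphic and of exponential type less than $\pi$ in $\Re s\ge0$, and is bounded at the positive integers, then it is bounded on the positive axis.

\begin{lemma}\label{lem:rigid}
Let $\Phi$ be an entire function with non-negative Taylor coefficients and no zeros outside $(-\infty,0]$. Then there is no $c_0>0$ such that $\Phi(y)/F(y)=1+O(e^{-c_0y^\alpha})$ as $y\to+\infty$.
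\end{lemma}

\begin{proof}
Suppose that such a $c_0$ exists. In this lemma, constants may depend on $\Phi$ and $c_0$. We show that $\Gamma(s+1)^{-\nu}$ would extend to an entire function.

\emph{Growth of $\Phi$.} The function $\Phi$ has order $\alpha<1$, so $\Phi(z)=Cz^\ell\prod_j(1+a_jz)$ with $a_j>0$. For $z$ in a compact subset of $\mathbb C\setminus(-\infty,0]$, the ratio $|\log(1+az)|/\log(1+a)$ is bounded uniformly in $a>0$. The functions $z\mapsto y^{-\alpha}\log\Phi(yz)$ are therefore locally bounded as $y\to\infty$. They converge to $\nu z^\alpha$ for $z>0$. By Vitali's theorem,
\begin{equation}\label{eq:ind}
\log|\Phi(ye^{i\varphi})|=\nu y^\alpha(\cos(\alpha\varphi)+o(1)),\qquad|\varphi|<\pi.
\end{equation}
Fix $\theta\in(\pi/2,\alpha\pi)$, which is possible because $\nu<2$, and let $\beta=\nu\theta<\pi$. By the product formula, $|\Phi(ye^{i\varphi})|$ is non-increasing in $|\varphi|\in[0,\pi]$. Hence
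\begin{equation}\label{eq:decay}
|\Phi(z)|\le Ce^{-c|z|^\alpha},\qquad\beta\le|\arg z|\le\pi.
\end{equation}

\emph{The coefficients.} Write $\Phi(z)=\sum_kb_kz^k$, and consider the Phragm\'en--Lindel\"of indicator of $\Phi-F$ with respect to the order $\alpha$. It is less than $\nu$ in every direction: at $\varphi=0$ by assumption, and elsewhere by \eqref{eq:F}, \eqref{eq:ind} and \eqref{eq:decay}. Unless $\Phi=F$, the indicator is continuous and its maximum is the type. In either case, $|\Phi(z)-F(z)|\le Ce^{\nu'|z|^\alpha}$ for some $\nu'<\nu$. Cauchy's estimate on $|z|=k^\nu$ and Stirling's formula give
\begin{equation}\label{eq:coef}
|b_k(k!)^\nu-1|\le Ce^{-ck}.
\end{equation}

\emph{Interpolation.} Let $\mathcal H$ be the contour that comes from infinity along $\arg z=-\beta$, follows the arc $|z|=\varrho$, $|\arg z|\le\beta$, and leaves along $\arg z=\beta$. Define
\[
b(s)=\frac1{2\pi i}\int_{\mathcal H}\Phi(z)z^{-s-1}\dd z,\qquad D(s)=b(s)\Gamma(s+1)^\nu-1.
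\]
By \eqref{eq:decay}, the function $b$ is entire, does not depend on $\varrho>0$, and satisfies $b(k)=b_k$ for integers $k\ge0$. The function $D$ is holomorphic off $(-\infty,-1]$. Taking $\varrho=1$ shows that $\log|D(s)|\le C|s|\log|s|$ for large $s$ in the sector $\Sigma=\{|\arg s|\le\theta\}$.

We claim that $|D(s)|\le e^{o(|s|)}$ on the three rays $\arg s\in\{0,\pm\theta\}$. For large $s>0$, the choice $\varrho=s^\nu$ gives $|b(s)|\le Ce^{\nu s}s^{-\nu s}$, and Stirling's formula proves the claim on this ray.

For $\arg s=\theta$, we have $a:=-\Re s>0$, so we may let $\varrho\to0$. Using \eqref{eq:decay}, we rotate the lower ray of $\mathcal H$ across the negative axis onto the upper one. This yields
\[
b(s)=\frac{1-e^{2\pi is}}{2\pi i}\int_0^{\infty e^{i\beta}}\Phi(z)z^{-s-1}\dd z,\qquad|e^{2\pi is}|\le1.
\]
Substitute $z=(s\xi)^\nu$ with $\xi>0$. By \eqref{eq:ind}, for every $\epsilon\in(0,1)$,
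\[
|b(s)|\le C_\epsilon|s^{-\nu s}|\int_0^\infty e^{-(1-\epsilon)\nu a\xi}\xi^{\nu a-1}\dd\xi=C_\epsilon|s^{-\nu s}|\frac{\Gamma(\nu a)}{((1-\epsilon)\nu a)^{\nu a}}.
\]
For large $s$, we have $\Gamma(\nu a)\le C(\nu a/e)^{\nu a}$ and $|\Gamma(s+1)^\nu|\le C|s|^{\nu/2}|s^{\nu s}|e^{\nu a}$. As $\epsilon$ is arbitrary, the claim holds on this ray. The ray $\arg s=-\theta$ follows by conjugation.

\emph{Conclusion.} The positive axis divides $\Sigma$ into two sectors of opening $\theta<\pi$. In each of them, apply the Phragm\'en--Lindel\"of principle to $D(s)\exp(-\epsilon se^{\mp i\theta/2})$. It follows that $D$ has exponential type zero in $\Sigma$.

Let $D_1(s)=D(s)e^{c_1s}$, with $c_1\in(0,\pi)$ smaller than the constant $c$ in \eqref{eq:coef}. By Cartwright's theorem, $D_1$ is bounded on the positive axis. Since $\cos\theta<0$, it decays exponentially on $\arg s=\pm\theta$. A second application of the Phragm\'en--Lindel\"of principle shows that $D_1$ is bounded in $\Sigma$, and hence in the half-plane $\theta-\pi\le\arg s\le\theta$. A bounded holomorphic function in a half-plane that decays exponentially along a boundary ray vanishes identically, because its logarithmic integral diverges.

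Thus $b(s)=\Gamma(s+1)^{-\nu}$ for $s>-1$, and $b(s)\sim(s+1)^\nu$ as $s\downarrow-1$. This is impossible, since $b$ is entire and $\nu$ is not an integer.
\end{proof}

Moments describe $\GGG$ near $z=\lambda$. In the next proof, Chebyshev polynomials carry this information down to the scale $d^{-\nu}$.

\begin{proposition}\label{prop:lower}
There is a constant $K$ such that, if $V$ is large enough and $n=\lceil KV^{\nu/2}\rceil$, every finite family of numbers $p_j\in[0,1]$ satisfies
\begin{equation}\label{eq:gap}
\max_{1\le k\le n}\Big|s_k-\sum_jp_j^k\Big|>V^{-n}.
\end{equation}
Moreover, every Poisson binomial variable $Y$, with any number of summands, satisfies $\TV(W,Y)\ge\exp(-CV^{\nu/2}\log V)$.
\end{proposition}

\begin{proof}
Suppose that no such $K$ exists. Then \eqref{eq:gap} fails along a sequence of choices of $d$, $\lambda\le1$, $n$ and $(p_j)$ for which $V\to\infty$ and $n/V^{\nu/2}\to\infty$. In particular $d\ge V\to\infty$. All limits below are taken along this sequence. Let
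\[
P(z)=\prod_j\Big(1-p_j+\frac{p_jz}\lambda\Big),\qquad m_P(z)=\frac{zP'(z)}{P(z)},\qquad\psi_z(x)=\frac{xz}{\lambda(1-x)+xz}.
\]
For $z>0$, we have $0\le\psi_z\le1$ on $[0,1]$ and $m_P(z)=\sum_j\psi_z(p_j)$. We also have $\psi_z(x(\zeta))=z/(z-\zeta)$.

Let $y_0\ge2R_1^\nu$ be a large constant. Fix $y\ge y_0$ and put $z=yd^{-\nu}=\lambda yV^{-\nu}$. Eventually $2\rho\le z<\lambda$. For a small constant $\varepsilon>0$, let
\[
\tau=\varepsilon y^{\alpha-1/2},\qquad\ell=\lfloor\tau V^{\nu/2}\rfloor,\qquad T(x)=T_\ell(2x-1),
\]
where $T_\ell$ is the Chebyshev polynomial of the first kind. Eventually $\ell\le n$. With $g$ as in \eqref{eq:BW}, we have $g(z)\ge2\sqrt{z/\lambda}$, so that eventually
\[
T_*:=T(x(z))=\cosh(\ell g(z))\ge\tfrac12e^{\varepsilon y^\alpha}.
\]

The only pole of $\psi_z$ is a simple pole at $x(z)$. Hence $f=\psi_z\cdot(1-T/T_*)$ is a polynomial of degree at most $n$, with $f(0)=0$ and $\|f\|\le2$. By the Bernstein--Walsh inequality on the unit circle, the absolute values of its coefficients sum to at most $C^n$. Since \eqref{eq:gap} fails, $|L(f)-\sum_jf(p_j)|\le(C/V)^n\to0$. Furthermore,
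\[
\Big|\sum_jf(p_j)-m_P(z)\Big|\le\frac{m_P(z)}{T_*},\qquad L(f)=m(z)-\frac1{T_*}\sum_{j=1}^dq(\zeta_j),
\]
where $q(\zeta)=zT(x(\zeta))/(z-\zeta)$. The poles of $q$ lie in $\{z,\lambda\}\subset\Omega$, and $|z/(z-\zeta)|\le C$ for $\zeta\in\CCC$. By Lemma~\ref{lem:rep},
\[
\Big|\sum_{j=1}^dq(\zeta_j)\Big|\le Cd\int_0^\infty\frac{z\,\xi^{\alpha-1}}{z+\xi}\,\dd\xi+Ce^{C\tau^{2/(2-\nu)}}\le Cy^\alpha+C\exp\big(C\varepsilon^{2/(2-\nu)}y^\alpha\big).
\]
As $2/(2-\nu)>1$, we can fix $\varepsilon$ so that $C\varepsilon^{2/(2-\nu)}\le\varepsilon/2$. Combining these estimates, we obtain
\[
|m_P(z)-m(z)|\le Ce^{-cy^\alpha}(1+m_P(z))+o(1).
\]
Now $m(z)\to yF'(y)/F(y)=O(y^\alpha)$. If $y_0$ is large enough, we deduce first that $\limsup m_P(z)\le Cy^\alpha$, and then that
\begin{equation}\label{eq:limsup}
\limsup\Big|m_P(yd^{-\nu})-\frac{yF'(y)}{F(y)}\Big|\le Ce^{-cy^\alpha}\qquad\text{for every }y\ge y_0.
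\end{equation}

Consider the polynomials
\[
\zeta\mapsto\frac{P(\zeta d^{-\nu})}{P(y_0d^{-\nu})}=\prod_j\Big(1-\tilde p_j+\frac{\tilde p_j\zeta}{y_0}\Big),\qquad\tilde p_j=\psi_{y_0d^{-\nu}}(p_j)\in[0,1].
\]
By \eqref{eq:limsup}, $\sum_j\tilde p_j=m_P(y_0d^{-\nu})$ stays bounded, so these polynomials are eventually bounded by $e^{C|\zeta|}$. A subsequence converges locally uniformly to an entire function $\Phi$ with $\Phi(y_0)=1$. Its coefficients are non-negative, and by Hurwitz's theorem it has no zeros outside $(-\infty,0]$. By \eqref{eq:limsup}, $|y(\log(\Phi/F))'(y)|\le Ce^{-cy^\alpha}$ for $y\ge y_0$. Integrating to infinity, we see that a positive multiple of $\Phi$ contradicts Lemma~\ref{lem:rigid}. This proves \eqref{eq:gap}.

For the second claim, let $Y$ have parameters $p_j$, and suppose that $\epsilon=\TV(W,Y)\le1/4$. Markov's inequality for $W$ gives $\PP(Y\le CV)\ge1/2$. Since $\Var(Y)\le\E[Y]$, Chebyshev's inequality then gives $\E[Y]\le CV$.

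Let $|h|\le c/V$ with $c$ small. By \eqref{eq:sk} and the bound on $\E[Y]$, both logarithms in \eqref{eq:logs} have modulus at most $1/4$, and both pgfs are $O(1)$ at $(1+|h|)^2$. The Cauchy--Schwarz inequality yields
\[
|\PPP_W(1+h)-\PPP_Y(1+h)|^2\le2\epsilon\big[\PPP_W((1+|h|)^2)+\PPP_Y((1+|h|)^2)\big]\le C\epsilon.
\]
So the left-hand side of \eqref{eq:logs} is $O(\sqrt\epsilon)$, and Cauchy's estimate gives $|s_k-\sum_jp_j^k|\le(CV)^k\sqrt\epsilon$. By \eqref{eq:gap}, $\sqrt\epsilon\ge(CV^2)^{-n}$, as required.
\end{proof}

\subsection{The SR order and the SR distance}\label{sec:thm}

We now combine the two propositions, without any restriction on $r$.

\begin{theorem}\label{thm:main}
For every $\nu\in(1,2)$ there are $c,C,\sigma_0>0$ with the following property. Let $d\ge1$ and $r\in(0,1)$ be such that the standard deviation $\sigma$ of $\text{CMB}_d(r,\nu)$ is at least $\sigma_0$. Then
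\[
c\sigma^\nu\le n_d(r,\nu)\le C\sigma^\nu\qquad\text{and}\qquad\sigma^{-C\sigma^\nu}\le\Delta_d(r,\nu)\le\sigma^{-c\sigma^\nu}.
\]
A single exchangeable SR vector, in the same Fr\'echet class as $\text{CMMB}_d(r,\nu)$, achieves both the lower bound on $n_d$ and the upper bound on $\Delta_d$.
\end{theorem}

\begin{proof}
Replacing $\II$ by $\boldsymbol1-\II$ changes $r$ to $1-r$ and preserves $\sigma$, $n_d$ and $\Delta_d$. We may thus assume that $\lambda\le1$. Since $\PP(W=k)\le\binom dk^\nu\lambda^k\le V^{\nu k}/(k!)^\nu$, a bound on $V$ implies a bound on $\sigma$. Hence $V$ is as large as needed if $\sigma_0$ is large, and $V\asymp\sigma^2$ by \eqref{eq:var}.

Let $\JJ\in\BBB_d$ be the exchangeable vector whose sum is the variable $Y$ of Proposition~\ref{prop:upper}. It is SR. By Section~\ref{sec:measures}, it has the same margins of order $\lfloor cV^{\nu/2}\rfloor$ as $\II$, and $\TV(\II,\JJ)=\TV(W,Y)$.

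Conversely, let $\JJ\in\BBB_d$ be any SR vector. Its sum $Y$ is Poisson binomial and $\TV(\II,\JJ)\ge\TV(W,Y)$, so Proposition~\ref{prop:lower} bounds $\Delta_d$ from below. If $\JJ$ had the same margins of order $\lceil KV^{\nu/2}\rceil$ as $\II$, the left-hand side of \eqref{eq:gap} would vanish. This bounds $n_d$ from above.
\end{proof}

In \cite{cmms}, the parameter $r$ is adjusted so that the marginal means stay fixed. In that parametrization, the theorem reads as follows.

\begin{corollary}\label{cor:frechet}
Fix $\nu\in(1,2)$ and $p\in(0,1)$, and choose $r_d$ so that $\text{CMMB}_d(r_d,\nu)$ belongs to $\BBB_d(p)$. Then, as $d\to\infty$,
\[
n_d(r_d,\nu)=\Theta(d^{\nu/2}),\qquad\Delta_d(r_d,\nu)=\exp\big(-\Theta(d^{\nu/2}\log d)\big),
\]
with constants depending on $\nu$ and $p$.
\end{corollary}

\begin{proof}
The function $m$ is increasing on $(0,\infty)$, and $m(y)/d\to y^\alpha/(1+y^\alpha)$ by Lemma~\ref{lem:saddle}(iii). Hence $\lambda^\alpha\to p/(1-p)$, and \eqref{eq:var} gives $\sigma^2\sim dp(1-p)/\nu$.
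\end{proof}

\begin{example}
Let $\II\sim\text{CMMB}_d(1/2,3/2)$ with $d$ large. Any $\lfloor cd^{3/4}\rfloor$ components of $\II$ form an SR vector, and all these margins come from one SR vector of dimension $d$. No SR vector of dimension $d$ has all the margins of $\II$ of order $\lceil Cd^{3/4}\rceil$.

The failure of the SR property is also very hard to observe. The distance between $k$ independent copies of $\II$ and of $\JJ$ is at most $k\,\TV(\II,\JJ)$. A test of the SR hypothesis with level $1/4$ and power $3/4$ against $\II$ therefore needs at least $\exp(cd^{3/4}\log d)$ observations. The same bound holds for tests of the Poisson binomial hypothesis against $W$; tests of that hypothesis are developed in \cite{gl}.
\end{example}

\section{Extension and further research}\label{sec:ext}

\subsection{The Conway--Maxwell--Poisson distribution}

Our bounds are uniform in $d$, so they pass to the Poisson limit. A Conway--Maxwell--Poisson variable $X$ with rate $y>0$ is defined by $\PP(X=k)=y^k/((k!)^\nu F(y))$ for $k\ge0$.

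\begin{corollary}
Fix $\nu\in(1,2)$. As $y\to\infty$, the total variation distance from $X$ to the class of all Poisson binomial distributions is $\exp(-\Theta(\sqrt y\log y))$.
\end{corollary}

\begin{proof}
Take $\lambda=yd^{-\nu}$ and let $d\to\infty$ with $y$ fixed. Then $\TV(W,X)\to0$, and eventually $\lambda\le1$ and $V^{\nu/2}=\sqrt y$. The claim follows from Propositions~\ref{prop:upper} and~\ref{prop:lower} and the triangle inequality.
\end{proof}

\subsection{Open questions}

The constant $K$ in Proposition~\ref{prop:lower} comes from a compactness argument and is not explicit. We do not know whether the ratios $n_d/d^{\nu/2}$ and $\log\Delta_d/(d^{\nu/2}\log d)$ in Corollary~\ref{cor:frechet} converge, nor how the best constants behave as $\nu$ approaches $1$ or $2$.

Section~4.2 of \cite{cmms} obtains non-exchangeable vectors by multiplying the components of $\text{CMMB}_d(1/2,\nu)$ by independent Bernoulli variables. By their Proposition~4.1, this operation preserves the SR property. It also preserves equality of margins and does not increase total variation. Our construction therefore carries over to those vectors with the same bounds. Their exact distance from the SR class, as a function of the marginal means, remains to be determined.

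\end{document}
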